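# On Learning to Rank and Give Up under Hidden Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system retries a transaction, each failure is evidence that similar attempts will fail too. This is why it pays to diversify a sequence and, at some point, to give up. We study contextual cascading bandits with flexible length in a logistic model that has this property. Each item belongs to one of $m$ topics, and each round draws a hidden vector of topic effects from an unknown law with no parametric form. For every fixed $m$, we give a polynomial-time algorithm with regret $\tilde O(d\sqrt T)$ against the Bayes optimal sequence itself, with no approximation factor. Contexts, budgets, rewards and losses may be adversarial, and the sequence length enters only through logarithms. This is the optimal rate even for independent outcomes. We also show that an exponential dependence on $m$ is unavoidable.

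## 1 Introduction

A payment can fail because the route is poor, because the provider behind it is down, or because the account is empty. Only the first cause is visible in the features. The other two affect many routes at once, and the system learns of them through its failures. A good retry sequence therefore changes provider after a few failures and stops after a few more. The same holds for a list shown to a user whose interest in each topic is hidden.

Santara et al. (2021) formalized this as a cascading bandit in which the learner chooses the length of the sequence, early successes earn more, and late give-ups cost more. For independent outcomes they bound the regret against the Bayes optimal sequence. For dependent outcomes they bound a *scaled* regret, whose benchmark is at most a $1/s$ fraction of the optimal reward when the optimal length is $s\ge5$. This leaves open whether long sequences with dependent outcomes can be learned efficiently without giving up most of the reward.

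**Our contribution.** We answer this question for dependence caused by hidden topic effects. We add to the logistic model a random effect per topic, drawn afresh in each round from an unknown joint law. For a fixed number of topics, our algorithm runs in polynomial time and has unscaled regret $d\sqrt T\,\mathrm{polylog}(bdT)$, where $b$ is the maximal length (Theorem 1). It learns which items to play, how to interleave the topics, and when to stop. This holds although the likelihood is not concave and the parameters need not be identifiable. The bound is exponential in the number of topics, as it must be for any algorithm (Theorem 2).

**Related work.** Cascading bandits were introduced by Kveton et al. (2015). The sharp contextual bounds of Vial et al. (2022) and Liu et al. (2023) assume independent outcomes. For correlated clicks, Radlinski et al. (2008), Streeter and Golovin (2008) and Ross et al. (2013) compete with a $1-1/e$ fraction of the optimum. Our outcome model is a multivariate version of the item response model of Rasch (1960). In duration analysis, hidden effects with an unspecified law go back to Heckman and Singer (1984). Appendix B credits the techniques we use.

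## 2 Setting and Main Notation

We use the protocol of Santara et al. In round $t=1,\dots,T$, the learner receives a finite set $A_t$ of items, a budget $b_t\le b$, and rewards and losses
$$1\ge r_1\ge r_2\ge\dots\ge0\ge\ell_0\ge\ell_1\ge\dots\ge-1 .$$
All of these may depend on $t$ and on the past. We identify an item with its feature vector $x\in\mathbb R^d$, $\|x\|\le1$, though distinct items may share a vector.

The learner commits to a sequence $J_t$ of $s\le b_t$ distinct items. It observes the position $\tau$ of the first success, with $\tau=\infty$ if there is none. The reward $R_t(J_t,Y_t)$ is $r_\tau$ if $\tau\le s$ and $\ell_s$ otherwise, where $Y_t$ is the vector of outcomes. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E_{Y_t}[R_t(J_t^*,Y_t)]-\mathbb E_{Y_t}[R_t(J_t,Y_t)],$$
where the Bayes optimal sequence $J^*_t$ maximizes the expected reward among sequences of length at most $b_t$.

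### 2.1 Generative model

Let $S(X)$ be the probability that every item in the set $X$ fails. If $J$ has length $s\ge1$ and $J_{\le j}$ is the set of its first $j$ items, summation by parts gives
$$\mathbb E_Y[R(J,Y)]=r_1-\sum_{j=1}^s\lambda_j\,S(J_{\le j}),\qquad \lambda_j=\begin{cases}r_j-r_{j+1}&j<s,\\ r_s-\ell_s&j=s.\end{cases}\tag{1}$$
The $\lambda_j$ are nonnegative and sum to at most 2. The empty sequence earns $\ell_0$.

### 2.2 Parametric model

Each item has a known topic $c(x)\in\{1,\dots,m\}$. We write $X_c$ for the items of topic $c$ in $X$. In each round a hidden vector $z\in[-\infty,\infty)^m$ is drawn from an unknown law $G$, independently of the past and of the current inputs. Given $z$, the items succeed independently, with probabilities
$$p_x(z)=\sigma\big(u^\top x+z_{c(x)}\big),\qquad \sigma(\zeta)=\frac{e^\zeta}{1+e^\zeta}.\tag{2}$$
The vector $u$ is unknown and $\|u\|\le D$, where $D\ge1$ is known. We call $u^\top x$ the *score* of $x$. Thus $S(X)=\mathbb E_z S(X\mid z)$, with $S(X\mid z)=\prod_{x\in X}(1-p_x(z))$.

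Our only assumption on $G$ is that, for a known $\kappa\ge2$,
$$\mathbb E\,\sigma(z_c)\le\kappa\,\mathbb E\,\sigma'(z_c)\qquad\text{for every topic }c.\tag{3}$$
Every law on $[-\infty,0]^m$ satisfies (3) with $\kappa=2$. In particular, the topics may be arbitrarily correlated, successes may be arbitrarily rare, and some transactions may be hopeless. The independent model of Santara et al. is the case $z\equiv0$.

For a count vector $\mathbf n=(n_1,\dots,n_m)$, let $S^*(\mathbf n)$ be the least value of $S(X)$ over $X\subseteq A_t$ with $|X_c|=n_c$ for all $c$. A *path* is a sequence $\mathbf n_1,\dots,\mathbf n_s$ of such vectors, with $s\le b_t$, that starts from zero and increases one coordinate by one at each step.

**Lemma 1.** *The Bayes optimal expected reward is the maximum of $\ell_0$ and of $r_1-\sum_j\lambda_jS^*(\mathbf n_j)$ over all paths.*

**Remark 1.** Ignoring the dependence can cost a constant in every round. Let $m=1$, $u=0$, $r_j=1$, $\ell_j=-j/b$ and $|A_t|=b_t=b\ge4$, and let $z$ be $0$ or $-\infty$ with equal probability. The optimal rule for independent outcomes, given the true marginals $1/4$, plays all $b$ items and earns $-2^{-b}$. Giving up after $\lceil\log_2b\rceil$ items earns $1/2-o(1)$.

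Throughout, we set
$$L=\lceil\ln(24\,bdT/\delta)\rceil,\qquad\Gamma=\kappa e^DL,\qquad\nu=\frac{\delta}{2T},\qquad\varepsilon=\min\Big\{\frac12,\frac d{\sqrt T}\Big\},$$
where $\delta\in(0,1)$ is the confidence level. We write $P\lesssim Q$ if $P\le\Gamma^{Cm}Q$ for an absolute constant $C$. The constants $C_1,C_2,C_3$ below are absolute, and each is sufficiently large in terms of the earlier ones. Finally, $\|v\|_M^2=v^\top Mv$, the $\mathbf e_i$ are coordinate vectors, and $\operatorname{avg}$ is the arithmetic mean.

## 3 Estimating Failure Probabilities

We never estimate $G$. We build a rough *pilot* for the scores and expand $S(X)$ to first order around it. The expansion is linear in $\tilde O(d)$ unknown parameters. Its error is quadratic in the pilot error, so a pilot of accuracy $T^{-1/4}$ suffices.

The pilot rests on two identities. A *pair* in a sequence consists of two items of the same topic that occupy two given positions, in an order decided by an independent fair coin. A *duel* occurs on the pair if the first success falls on the later of the two positions.

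**Lemma 2.** *(a) Given that a duel occurs on the pair $\{x,x'\}$, the successful item is $x$ with probability $\sigma(u^\top(x-x'))$, whatever $G$ is.*

*(b) Let $n$ items succeed independently with probabilities $\sigma(\zeta+o_j)$, where $o_j\le0$. For $i\ge0$, let $f_i(\tau)=\prod_{j<\tau}(1-e^{o_j-i})$ if $\tau\le n$, and let $f_i(\infty)=0$. Then*
$$0\le\sigma(\zeta+i)-\mathbb Ef_i(\tau)\le\sigma(\zeta+i)\prod_{j\le n}(1-e^{o_j-i}).$$

By (a), duels reveal the score *offsets* within a topic. They say nothing about the common *level* of the scores, which changes with the context and determines when to give up.

By (b), a sequence with known offsets can imitate a single item. This yields an observation whose mean $p$ is an unknown increasing function $\Psi$ of the level. The equation "level $-\,\Psi^{-1}(p)=0$" is linear in $(u,\Psi^{-1})$, and we choose a forecast $\hat p$ that passes every linear test of this form. The learner does not know the resulting pilot level $\Psi^{-1}(\hat p)$. It does not need to, because smooth functions of that level are linear in a fixed basis evaluated at $\hat p$.

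To build such a basis, cut an interval into equal cells, place the $L+1$ Chebyshev extreme points in each cell, and take the continuous piecewise polynomial Lagrange basis. We use two of these:

- $\mathsf B(\omega)=(\mathsf B_i(\omega))_i$ on $[\ln\nu,\ln(1+\nu)]$, with nodes $\omega_i$ and the fewest cells of length at most $\Gamma^{-C_1}$;
- $(\mathsf C_\zeta)_{\zeta\in\mathcal Z}$ on $[-L,L]$, with node set $\mathcal Z$ and cells of length $1/8$, continued by constants outside the interval.

Algorithm 1 is queried on a set $X$ whose items carry *margins* $g_x\in[0,1]$. The margins describe uncertainty about the ranking, and their effect is measured by the *slack*
$$U(X)=\mathbb E_z\Big[S(X\mid z)\sum_{x\in X}g_x\,p_x(z)\Big]\le1 .$$
The algorithm returns an estimate $\hat S(X)$ and a width $W(X)$ that bounds $|\hat S(X)-S(X)|+U(X)$. In each round it learns from one *test set* $X_t$. The test set and the type of the round are chosen by Algorithm 2.

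---

**Algorithm 1: the estimator.**

**Init:** Zero vectors $w,a,\beta$. Identity matrices $M,N,V,V'$, and $K_{c,k}$ for $c\le m$, $0\le k\le L$. Step size $\eta=2/\sigma'(2D)$.

**Query** on $X\subseteq A_t$, $1\le|X|\le b$, with margins $g_x$:

1. For each topic with $X_c\neq\emptyset$, define the class $k_c$ and the offsets $o_x$ by
$$k_c=\max\{0,\lfloor\ln(|X_c|/L)-2D\rfloor\},\qquad o_x=w^\top x-\max_{x'\in X_c}w^\top x' .$$
For $p\in[0,1]$, let
$$\mathbf b_c=\mathbf e_{k_c}\otimes\mathsf B(\ln(p+\nu)),\qquad\varphi_x=(x,\,-o_x,\,-\mathbf e_c\otimes\mathbf b_c),\qquad\bar\varphi_c=\operatorname{avg}_{X_c}\varphi_x .$$
Fix $p=\hat p_c$ so that
$$(f-\hat p_c)\,a^\top N^{-1}\bar\varphi_c\le1/T\qquad\text{for all }f\in[0,1],\tag{4}$$
and set $Q_c=\operatorname{avg}_{X_c}\varphi_x\varphi_x^\top$. If $X_c=\emptyset$, use $k_c=\hat p_c=0$ and $Q_c=0$.

2. For $\zeta\in\mathbb R^m$, let $F(\zeta)=\prod_{x\in X}\big(1-\sigma(o_x+\zeta_{c(x)})\big)$ and $P_x(\zeta)=\sigma(o_x+\zeta_{c(x)})F(\zeta)$. Define
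$$H=\Big(F+\sum_xo_xP_x,\ \Big(\sum_{x\in X_c}P_x\Big)_{c\le m},\ -\sum_xP_x\,x\Big),\qquad H'=\sum_xg_xP_x .$$
Set $\Phi=\mathbf b_1\otimes\dots\otimes\mathbf b_m\otimes(H(\zeta))_{\zeta\in\mathcal Z^m}$. Define $\Phi'$ in the same way from $H'$.

3. Set $\chi=\Gamma^{C_2m}\big(1/T+\sqrt T\sum_c\min\{1,\operatorname{tr}K_{c,k_c}^{-1}Q_c\}\big)$.

4. Return $\hat S(X)=\Phi^\top V^{-1}\beta$, clipped to $[0,1]$, and
$$W(X)=\min\Big\{2,\ \Gamma^{C_3m}\big(\sqrt d\,\|\Phi\|_{V^{-1}}+d\,\|\Phi'\|_{V'^{-1}}+\chi\big)\Big\}.$$

**Update** at the end of round $t$. Steps 2–4 use the quantities computed for $X_t$ in this round, and are skipped if $X_t=\emptyset$.

1. After a duel on $\{x,x'\}$ in a probe or duel round, let $\Delta=x-x'$ and $y=\mathbf 1\{x\text{ succeeded}\}$. Add $\Delta\Delta^\top$ to $M$. Replace $w$ by the $\|\cdot\|_M$-projection of $w+\eta(y-\sigma(w^\top\Delta))M^{-1}\Delta$ onto the Euclidean ball of radius $D$.
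2. Add $Q_c$ to $K_{c,k_c}$ for every $c$.
3. After a nonempty probe of topic $c$, let $f=\operatorname{avg}_{0\le i\le k_c}f_i(\tau)$, with the offsets taken in the order played. Let $v=(f-\hat p_c)\bar\varphi_c$. Add $v$ to $a$ and $vv^\top$ to $N$.
4. After a test round, let $\pi=1/(1+\chi/\varepsilon)$. Add $\pi\Phi\Phi^\top$ to $V$, add $\pi\Phi'\Phi'^\top$ to $V'$, and add $\pi\Phi\,\mathbf 1\{\tau>|X_t|\}$ to $\beta$.

---

Condition (4) can always be met. Take $\hat p_c=0$ if $a^\top N^{-1}\bar\varphi_c\le0$ at $p=0$, and $\hat p_c=1$ if this quantity is nonnegative at $p=1$. Otherwise it changes sign, and bisection finds an approximate root in $\lesssim1$ steps.

## 4 Ranking and Giving Up

Lemma 1 would reduce planning to dynamic programming if the order within each topic were known. Algorithm 2 replaces this order by a list of *blocks*. A block is either an item known to be the best remaining one, or a pair of plausible best items. Duels resolve the uncertainty in pairs that are played in full. A prefix cuts at most one pair per topic, so we can enumerate the possible occupants of these slots and compare them with Algorithm 1.

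---

**Algorithm 2: the contextual bandit algorithm.**

Let $\alpha^2=D^2+\eta^2(d\ln(1+4T)+L)$. **For** $t=1,\dots,T$:

1. For items of the same topic, declare $x\prec x'$ if $w^\top(x'-x)>\alpha\|x'-x\|_{M^{-1}}$.

2. Split each topic into successive blocks. The *pool* of the next block consists of the remaining items $x$ for which no remaining $x'$ has $x\prec x'$.
   - If the pool has one item, that item is the block, with margin 0.
   - Otherwise the block is a pair $\{x,x'\}$ from the pool that maximizes $\|x-x'\|_{M^{-1}}$. Both items get margin $\min\{1,\alpha\|x-x'\|_{M^{-1}}\}$.

3. For each feasible count vector $\mathbf n$, form a family $\mathcal X(\mathbf n)$ of sets. In each topic $c$, take the longest initial run of blocks with at most $n_c$ items. If an *open slot* is left, fill it with any item from the pool of the next block, with margin 0.

4. Query all these sets. Suppose two members $X,X'$ of one family differ only in one open slot, where they hold $x$ and $x'$, and that $\hat S(X)-W(X)>\hat S(X')+W(X')$. Then declare $x\prec x'$ and return to Step 2.

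5. Let $X(\mathbf n)$ be a widest member of $\mathcal X(\mathbf n)$, with width $\bar W(\mathbf n)$, and let
$$\underline S(\mathbf n)=\hat S(X(\mathbf n))-(1+4m+2De^{2D})\,\bar W(\mathbf n).$$
Find by dynamic programming the path maximizing $r_1-\sum_j\lambda_j\underline S(\mathbf n_j)$, giving the empty path the value $\ell_0$. The *base sequence* follows this path. It fills the positions of each topic with that topic's blocks, and orders each pair by a fair coin.

6. Set $X_t=X(\mathbf n_j)$ with probability $\lambda_j/2$ for each $j$, and $X_t=\emptyset$ otherwise. Then, independently, play one of the following.
   - *Probe*, with probability $\varepsilon$: pick a uniform topic, and play its items in $X_t$ in uniformly random order. Positions $(1,2),(3,4),\dots$ form pairs.
   - *Duel round*, with probability $(1-\varepsilon)/2$: play the base sequence.
   - *Test round*, with probability $(1-\varepsilon)/2$: for each open slot of $X_t$, let $x$ and $x'$ be its occupants in the base sequence and in $X_t$. Apply the transposition $x\leftrightarrow x'$ to the base sequence. Play the result, which has $X_t$ as a prefix set.

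7. Observe $\tau$ and update Algorithm 1.

---

A pool can be empty only if some declared comparison is false. In that case the algorithm plays the empty sequence and sets $X_t=\emptyset$.

**Theorem 1.** *Under (2) and (3), with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le\Big(\kappa\,e^D\ln\frac{24\,bdT}{\delta}\Big)^{Cm}\,d\sqrt T,$$
*where $C$ is an absolute constant. Round $t$ takes $(b\,|A_t|\,\Gamma)^{O(m)}d^{O(1)}$ arithmetic operations and evaluations of elementary functions, and at most one projection onto a ball.*

**Remark 2.** The case $b=1$, $z\equiv0$ contains the logistic bandit, whose regret with large action sets is $\Omega(d\sqrt T)$ for constant $D$ (Abeille et al., 2021). For fixed $m$, $D$ and $\kappa$, Theorem 1 is therefore optimal up to logarithmic factors.

**Theorem 2.** *Let $m$ be even, $b=m/2$, $d=D=1$ and $\kappa=4$. For every sufficiently large $T$ and every algorithm, some instance has*
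$$\mathbb E[\mathrm{Reg}_T]\ge\frac{2^{m/4}}{16}\sqrt{\frac T{m+1}} .$$

**Regret bound comparison.** With independent outcomes, Santara et al. obtain $\tilde O(\sqrt{bT})$ for fixed $d$. In the linear model with fixed length, Vial et al. obtain $\tilde O(\sqrt{d(d+b)T})$ for large $T$, and Liu et al. obtain $\tilde O(d\sqrt T)$. Theorem 1 keeps the best of these rates, and the unscaled benchmark, under a nonparametric form of dependence. The $(1-1/e)$-regret results allow more general dependence, but they permit a constant loss per round against $J^*_t$. The dependent model of Santara et al., built on coverage differences, is a different parametrization, and Theorem 1 makes no claim about it.

## 5 Conclusions

With a fixed number of hidden topic effects, the Bayes optimal way to rank, diversify and give up can be learned in polynomial time at the rate known for independent outcomes. The powers of the logarithm in our bound are large, and we have not tried to make the algorithm practical. It is open whether condition (3) can be dropped, and whether the running time can be made $f(m)$ times a fixed polynomial.

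## A Appendix

We may assume $d\le\sqrt T$, since $\mathrm{Reg}_T\le2T$. Then $d/\varepsilon\le2\sqrt T$.

We may also assume $G(\{0\})\ge\nu$, at a cost of $\delta/2$ in probability. Indeed, mixing $G$ with weight $\nu$ on the point $0$ preserves (3) and changes each expected reward by at most $2\nu$. The two processes can be coupled to agree with probability at least $1-\nu T$.

Write $\mathbb E_t$ for the expectation given everything up to and including the choice of $X_t$. We use five standard facts.

**(P1)** Shifting the argument by at most $B$ changes each of $\sigma$, $1-\sigma$ and $\sigma'$ by a factor of at most $e^B$. All scores below lie in $[-6D,6D]$.

**(P2)** If $|\operatorname{Im}\zeta|\le1$, then $|1-\sigma(\zeta)|+\frac12|\sigma(\zeta)|\le1$ and $|\sigma(\zeta)|\le2\operatorname{Re}\sigma(\zeta)$. Both follow from $\cos1>1/2$.

**(P3)** In each of our bases, the absolute values of the basis functions sum to at most $1+\frac2\pi\ln(L+1)\le L$ (Trefethen, 2013, Theorem 15.2). Suppose the restriction of a real function to each cell extends holomorphically, with modulus at most $B$, to all points within eight cell lengths. Then its interpolation error is at most $B\,8^{-L-1}\le B/T$, by the Lagrange remainder and Cauchy's estimate. In $m$ variables, interpolating one variable at a time gives error at most $mL^mB/T$.

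**(P4)** If $0\le Z_t\le B$ is an adapted sequence, then with probability $1-e^{-L}$ the sum of its conditional means is at most $2\sum_tZ_t+2BL$. This follows from $e^{-v}\le1-v/2$ on $[0,1]$ and Markov's inequality.

**(P5)** If $Q_t\succeq0$ and $K_t=I+\sum_{t'<t}Q_{t'}$, then $\sum_t\min\{1,\operatorname{tr}K_t^{-1}Q_t\}\le2\ln\det K_{T+1}$. In dimension $n$, with $\|Q_t\|\lesssim1$, this is $\lesssim n$.

Let $q_c=\sigma(z_c)$. We measure the sensitivity of $n$ items of topic $c$ to their scores by
$$\rho_c(n)=\mathbb E\big[(1-q_c)\min\{1,nq_c\}\big].$$
This function is nondecreasing, $\rho_c(n)/n$ is nonincreasing, and $\nu/4\le\rho_c(n)\le1$ for $n\ge1$. By (3),
$$\mathbb E\min\{1,nq_c\}\le\rho_c(n)+\mathbb Eq_c\le2\kappa\rho_c(n).\tag{5}$$
A set of size $n$ and class $k$ has $e^k\le n\le Le^{2D+k+1}$. Hence
$$\rho_c(e^k)\le\rho_c(n)\lesssim\rho_c(e^k).\tag{6}$$

**Proof of Lemma 1.** By (1), no sequence earns more than the value of its path. For every $z$, the $n_c$ highest scores of each topic minimize $S(X\mid z)$. So playing each topic in decreasing order of score attains $S^*(\mathbf n_j)$ for all $j$ at once. ∎

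**Proof of Lemma 2.** (a) Condition on $z$ and on the other coins. Apart from the pair, the same items precede the later position under both orders. So the two kinds of duel have probabilities in the ratio $(1-p_{x'})p_x:(1-p_x)p_{x'}$, which equals $e^{u^\top(x-x')}$.

(b) Let $P=\sigma(\zeta+i)$ and $p_j=\sigma(\zeta+o_j)$. Direct calculation gives $P=p_j+(1-p_j)(1-e^{o_j-i})P$. Substituting this successively for $j=1,\dots,n$ yields
$$P=\mathbb Ef_i(\tau)+P\prod_{j\le n}(1-p_j)(1-e^{o_j-i}).\qquad∎$$

The next three lemmas control the pilot.

**Lemma 3.** *With probability $1-e^{-L}$, at all times*
$$\|u-w\|_M^2+2\sum_{\text{past duels}}\big((u-w_t)^\top\Delta_t\big)^2\le\alpha^2\lesssim d,$$
*where $w_t$ is the vector held before the duel of round $t$.*

*Proof.* Label each pair before its coin is tossed. Let $\xi=(u-w_t)^\top\Delta_t$ and $n=y-\sigma(u^\top\Delta_t)$. By Lemma 2(a), $n$ is centered given the pair on which the duel occurs. Also, $(\sigma(u^\top\Delta_t)-\sigma(w_t^\top\Delta_t))\xi\ge2\xi^2/\eta$. Projection does not increase the distance to $u$, so an update increases $\|u-w\|_M^2$ by at most
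$$\xi^2-2\eta\big(y-\sigma(w_t^\top\Delta_t)\big)\xi+\eta^2\|\Delta_t\|^2_{M^{-1}}\le-3\xi^2-2\eta n\xi+\eta^2\|\Delta_t\|^2_{M^{-1}},$$
where $M$ is the updated matrix. The last terms sum to at most $\eta^2\ln\det M\le\eta^2d\ln(1+4T)$. By Hoeffding's lemma and Ville's inequality, with probability $1-e^{-L}$ we have $-2\eta\sum n\xi\le\sum\xi^2+\eta^2L/2$ at all times. ∎

Define $\Psi_{c,k}(\mu)=\operatorname{avg}_{0\le i\le k}\mathbb E\,\sigma(\mu+i+z_c)$.

**Lemma 4.** *For each $c$ and $k\le L$, there is a continuous real function $\psi_{c,k}$ on $[\ln\nu,\ln(1+\nu)]$ with the following properties.*

*(i) Its restriction to each cell extends holomorphically to all points within eight cell lengths, with $|\psi_{c,k}|\le4D$ and $|\operatorname{Im}\psi_{c,k}|\le1$.*

*(ii) Let $|\mu|\le3D$, $p\in[0,1]$ and $\xi=\mu-\psi_{c,k}(\ln(p+\nu))$. Then $\Psi_{c,k}(\mu)\lesssim\rho_c(e^k)$ and*
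$$(\Psi_{c,k}(\mu)-p)\,\xi\gtrsim(\rho_c(e^k)+p)\,\xi^2 .$$

*Proof.* We drop the subscripts. The factors hidden in this proof are $\Gamma^{O(1)}$, and involve neither $m$ nor $C_1$.

First, $\max_{i\le k}\sigma'(z+i)\gtrsim(1-q)\min\{1,e^kq\}$. To see this, take $i=0$ if $z\ge0$, the integer nearest to $-z$ if $-k\le z<0$, and $i=k$ if $z<-k$. Together with (P1) and (5), this gives
$$\rho(e^k)\lesssim\Psi'(\mu)\le\Psi(\mu)\lesssim\rho(e^k)\qquad\text{for }|\mu|\le4D .$$
Let $h=\ln(\Psi+\nu)$. Since $\nu\le4\rho(e^k)$, we get $\gamma_0\le h'\le1$ on $[-4D,4D]$, with $\gamma_0=\Gamma^{-O(1)}$.

By (P2), $|\Psi'|\le2\operatorname{Re}\Psi$ on the strip $|\operatorname{Im}\mu|\le1$. So $h$ is holomorphic there, with $|h'|\le2$, and $|h''|\le4$ on the strip of half that width. On the disc of radius $\gamma_0/8$ around a point $\mu_0\in[-3D,3D]$, we therefore have $|h'-h'(\mu_0)|\le\gamma_0/2$. By Rouché's theorem, $h$ has a holomorphic inverse on the disc of radius $\gamma_0^2/16$ around $h(\mu_0)$, with values within $1/8$ of $\mu_0$.

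Choose $C_1$ so that the cells have length at most $\gamma_0^2/160$. Let $I$ be the union of the cells that meet $h([-3D,3D])$. Set $\psi(\omega)=h^{-1}(\omega')$, where $\omega'$ is the point of $I$ nearest to $\omega$. Then (i) holds on the cells of $I$, and $\psi$ is constant on every other cell.

For (ii), let $\omega=\ln(p+\nu)$. The point $\omega'$ lies between $h(\mu)$ and $\omega$. So, if $\xi\ne0$, the difference $h(\mu)-\omega$ has the sign of $\xi$ and modulus at least $\gamma_0|\xi|$. The claim follows from $|\xi|\le7D$ and
$$\Psi(\mu)-p=(\Psi(\mu)+p+2\nu)\tanh\frac{h(\mu)-\omega}2 .\qquad∎$$

For a query $X$, define the pilot levels $\hat\mu_c=\psi_{c,k_c}(\ln(\hat p_c+\nu))$. Let
$$\vartheta=\big(u,\ 1,\ (\psi_{c,k}(\omega_i))_{c,k,i}\big),\qquad\xi_x=\vartheta^\top\varphi_x .$$
The vectors $\vartheta$ and $\varphi_x$ have dimension $\lesssim d$ and norm $\lesssim1$. By (P3),
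$$\big|\xi_x-(u^\top x-o_x-\hat\mu_{c(x)})\big|\le4D/T .\tag{7}$$
Thus $\xi_x$ is essentially the error of the pilot score $o_x+\hat\mu_{c(x)}$. The total pilot error is
$$\mathcal E(X)=\sum_{c:\,X_c\ne\emptyset}\rho_c(|X_c|)\operatorname{avg}_{X_c}\xi_x^2 .$$
Quantities attached to $X_t$ are evaluated in round $t$, and are zero if $X_t=\emptyset$.

**Lemma 5.** *On the event of Lemma 3, except with probability $2e^{-L}$, we have $\sum_t\mathcal E(X_t)\lesssim\sqrt T$.*

*Proof.* Fix a round and a topic $c$ with $n\ge1$ items in $X_t$. Write $\rho=\rho_c(n)$. Let $\bar\xi$ and $\mathrm{var}$ be the mean and variance of $\xi_x$ over these items. This topic contributes $\rho\,\mathrm{var}+\rho\bar\xi^2$ to $\mathcal E(X_t)$. Note that $\mathrm{var}$ is also the variance of $(u-w)^\top x$.

*Offsets.* Suppose topic $c$ is probed and $n\ge2$. Let $\bar p=\sigma(z_c+D)$. Given $z$ and any order, the event $\tau=2l$ has probability at least $e^{-2D}\bar p(1-\bar p)^{2l-1}$. These bounds sum over $l\le n/2$ to at least
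$$\tfrac12e^{-2D}(1-\bar p)\big(1-(1-\bar p)^{n/2}\big)\gtrsim(1-q_c)\min\{1,nq_c\}.$$
Each pair is uniformly distributed, so its squared error $((u-w)^\top\Delta)^2$ has mean at least $2\,\mathrm{var}$. Hence the squared error incurred on a duel in round $t$ has $\mathbb E_t$-mean $\gtrsim\varepsilon\sum_c\rho\,\mathrm{var}$. Lemma 3 and (P4) give
$$\sum_t\sum_c\rho\,\mathrm{var}\lesssim d/\varepsilon .\tag{8}$$

*Levels.* Let $Z_t=\vartheta^\top v=(f-\hat p_c)\bar\xi$ after a nonempty probe of topic $c$, and let $Z_t=0$ in all other rounds. We bound $\sum_tZ_t$ from above, and then its conditional means from below.

Write $A=a^\top N^{-1}v$ and $B=v^\top N^{-1}v$ before an update. By the Sherman–Morrison formula and (4), the update increases $\|a\|^2_{N^{-1}}$ by
$$\frac{2A+B-A^2}{1+B}\le\frac2T+\ln(1+B).$$
At the end, therefore, $\|a\|^2_{N^{-1}}\le2+\ln\det N\lesssim d$. We also have $\vartheta^\top a=\sum_tZ_t$ and $\|\vartheta\|_N^2=\|\vartheta\|^2+\sum_tZ_t^2$. So, for every $\gamma>0$,
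$$\sum_t(Z_t-\gamma Z_t^2)\le\gamma\|\vartheta\|^2+\frac{\|a\|^2_{N^{-1}}}{4\gamma}.\tag{9}$$

Now condition on a probe of topic $c$. Let $\mu=\operatorname{avg}(u^\top x-o_x)\in[-D,3D]$ and $\Psi=\Psi_{c,k_c}(\mu)$. Suppose first that the scores were $\mu+o_x$. The product in Lemma 2(b) vanishes for $i=0$, since some offset is zero. For $1\le i\le k_c$ it is at most $\exp(-ne^{-2D-i})\le e^{-L}$. So we would have $|\mathbb Ef-\Psi|\le\Psi/T$.

The true scores differ from $\mu+o_x$ by $\xi_x-\bar\xi$. Since $f\in[0,1]$, for a fixed order the derivative of $\mathbb Ef$ in the score at position $j$ has modulus
$$\lesssim\mathbb E\big[q_c(1-q_c)(1-e^{-6D}q_c)^{j-1}\big]\lesssim\rho_c(j)/j\le\rho/j .$$
Here we used $q(1-q)^{j-1}\le1/j$ on $[0,1]$. Summing over $j$ and averaging over the order gives
$$|\mathbb Ef-\Psi|\lesssim\rho\,(\sqrt{\mathrm{var}}+1/T).$$
Moreover, $\mathbb Ef^2\le\Pr(\tau\le n)\lesssim\rho$ by (5).

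We now apply Lemma 4(ii), with (6) and (7), to $(\Psi-\hat p_c)\bar\xi$, and the arithmetic–geometric mean inequality to $(\mathbb Ef-\Psi)\bar\xi$. For some $\gamma_1\gtrsim1$ and $B_1\lesssim1$, we obtain
$$\mathbb EZ_t\ge2\gamma_1(\rho+\hat p_c)\bar\xi^2-B_1(\rho\,\mathrm{var}+1/T),\qquad\mathbb EZ_t^2\le B_1(\rho+\hat p_c)\bar\xi^2 .$$
Choose $\gamma\gtrsim1$ so small that $4\gamma B_1\le\gamma_1$ and $|\gamma Z_t|\le1/2$. Then
$$\mathbb E_t[Z_t-4\gamma Z_t^2]\ge\frac\varepsilon m\sum_c\big(\gamma_1\rho\bar\xi^2-B_1(\rho\,\mathrm{var}+1/T)\big).$$
The inequality $e^{-v}\le1-v+v^2$ for $|v|\le1$ gives
$$\mathbb E_t\exp\big(-\gamma(Z_t-\gamma Z_t^2)\big)\le\exp\big(-\gamma\,\mathbb E_t[Z_t-4\gamma Z_t^2]\big).$$
So, with probability $1-e^{-L}$, the sum $\sum_t\mathbb E_t[Z_t-4\gamma Z_t^2]$ exceeds the left side of (9) by at most $L/\gamma$. It is therefore $\lesssim d$. With (8), this gives $\sum_t\sum_c\rho\bar\xi^2\lesssim d/\varepsilon\lesssim\sqrt T$. ∎

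The following lemma is the linearization. The small dimension of $\Phi'$ is what keeps the final bound linear in $d$.

**Lemma 6.** *The vectors $\Phi$ and $\Phi'$ have norms $\lesssim1$ and dimensions $\lesssim d$ and $\lesssim1$, respectively. There are vectors $\theta,\theta'$ of norm $\lesssim1$, independent of the round and the query, such that*
$$|S(X)-\theta^\top\Phi|\le\mathrm{err}(X),\qquad U(X)\le2|\theta'^\top\Phi'|+\mathrm{err}(X),\qquad|\theta'^\top\Phi'|\le2U(X)+\mathrm{err}(X),$$
*where $\mathrm{err}(X)\lesssim\mathcal E(X)+1/T$.*

*Proof.* Define
$$\Lambda(\mu)=\mathbb E_z\big[(1,\mu,u)^\top H(\mu+z)\big],\qquad\Lambda'(\mu)=\mathbb E_zH'(\mu+z).$$
The derivative of the failure probability in the score of $x$ is $-P_x$. So $\Lambda(\hat\mu)$ is the first-order expansion of $S(X)$ around the pilot scores, and $\Lambda'(\hat\mu)$ is the slack at the pilot scores.

*Remainders.* Fix $z$. Move the scores linearly from the pilot to the truth over unit time, with velocities $v_x=u^\top x-o_x-\hat\mu_{c(x)}$. Along the way, let $p_x$ be the success probabilities, and let
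$$\Sigma=\sum_xp_x,\qquad\tilde S=\prod_x(1-p_x),\qquad\tilde U=\tilde S\sum_xg_xp_x .$$
The time derivatives are
$$\ddot{\tilde S}=\tilde S\Big[\Big(\sum p_xv_x\Big)^2-\sum p_x(1-p_x)v_x^2\Big],\qquad\dot{\tilde U}=-\tilde U\sum p_xv_x+\tilde S\sum g_xp_x(1-p_x)v_x .$$
By Cauchy–Schwarz, both $|\ddot{\tilde S}|$ and the squared derivative of $\sqrt{\tilde U}$ are at most $\tilde S(1+\Sigma)^2\sum_xp_xv_x^2$.

For $x\in X_c$ we have $\tilde S\le(1-p_x)e^{1-\Sigma}$ and $|X_c|\,p_x\lesssim\min\{\Sigma,|X_c|q_c\}$. Hence
$$\tilde S(1+\Sigma)^2\,|X_c|\,p_x\lesssim(1-q_c)\min\{1,|X_c|q_c\}.$$
Integrating over time and $z$, and using (7), we get
$$|S(X)-\Lambda(\hat\mu)|+\Big(\sqrt{U(X)}-\sqrt{\Lambda'(\hat\mu)}\Big)^2\lesssim\mathcal E(X)+1/T .$$
It remains to approximate $\Lambda(\hat\mu)$ and $\Lambda'(\hat\mu)$ by linear functions of $\Phi$ and $\Phi'$, with error $\lesssim1/T$.

*Interpolation in $\zeta$.* Let all $|\operatorname{Im}\zeta_c|\le1$. By (P2), $|F|\le1$, and a telescoping sum gives $\sum_x|P_x|\le2$. So $H$ and $H'$ are holomorphic, with norm $\lesssim1$. This also bounds the norms of $\Phi$ and $\Phi'$, and their dimensions are clear from the definition.

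For real $\zeta$, clipping a coordinate $\zeta_c$ to $[-L,L]$ changes $H$ and $H'$ by $\lesssim be^{-L}\le1/T$. Indeed, if $\zeta_c\le-L$, the success probabilities of $X_c$ sum to at most $be^{-L}$. If $\zeta_c\ge L$ and $X_c\ne\emptyset$, then $F\le e^{2D-L}$ and $\sum_xP_x\le bF$. By (P3), for $\mu\in[-4D,4D]^m$ the value $\Lambda(\mu)$ is therefore within $\lesssim1/T$ of
$$\sum_{\zeta\in\mathcal Z^m}\theta(\mu,\zeta)^\top H(\zeta),\qquad\text{where }\ \theta(\mu,\zeta)=\mathbb E_z\Big[\prod_c\mathsf C_{\zeta_c}(\mu_c+z_c)\Big]\,(1,\mu,u).$$

*Interpolation in $\omega$.* By Lemma 4(i), fact (P3) applies to the composition of $\Lambda$ with $(\psi_{c,k_c})_c$. So $\Lambda(\hat\mu)$ is within $\lesssim1/T$ of
$$\sum_{i_1,\dots,i_m}\ \prod_c\mathsf B_{i_c}(\ln(\hat p_c+\nu))\ \Lambda\big((\psi_{c,k_c}(\omega_{i_c}))_c\big).$$
Let the block of $\theta$ with index $((k_c,i_c)_c,\zeta)$ be $\theta\big((\psi_{c,k_c}(\omega_{i_c}))_c,\zeta\big)$. The last two displays give $|\Lambda(\hat\mu)-\theta^\top\Phi|\lesssim1/T$. There are $\lesssim1$ blocks, each of norm $\lesssim1$. The vector $\theta'$ is built in the same way, without the factor $(1,\mu,u)$. ∎

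**Lemma 7.** *With probability $1-e^{-L}$, we have $\sum_tU(X_t)^2\lesssim d^2$.*

*Proof.* Let $X=X_t\in\mathcal X(\mathbf n_j)$. Since $S(X\mid z)\sum_xp_x(z)\le1$, Cauchy–Schwarz gives
$$U(X)^2\le\sum_{x\in X}g_x^2\,\mathbb E_z[S(X\mid z)\,p_x(z)].$$
An item $x$ with $g_x>0$ belongs to a pair whose later position in the base sequence is some $j'\le j$. The first $j$ items of that sequence differ from $X$ in at most one item per topic. So, in a duel round, (P1) gives
$$\Pr(\tau=j'\mid z)\ge e^{-2D(m+1)}S(X\mid z)\,p_x(z).$$
Let $Z_t$ be the squared margin of the pair on which a duel occurs in a duel round, and let $Z_t=0$ if there is no such duel. We have shown that $U(X_t)^2\lesssim\mathbb E_tZ_t$. By (P5),
$$\sum_tZ_t\le\alpha^2\sum_{\text{duels}}\min\{1,\|\Delta_t\|^2_{M^{-1}}\}\lesssim d^2 .$$
Now apply (P4). ∎

**Lemma 8.** *With probability $1-5e^{-L}$, the conclusion of Lemma 3 holds, every query satisfies $|\hat S(X)-S(X)|+U(X)\le W(X)$, and*
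$$\sum_{\text{test rounds}}W(X_t)\lesssim d\sqrt T .$$

*Proof.* Assume the events of Lemmas 3, 5 and 7. The constants in Lemmas 3–7 do not depend on $C_2$ or $C_3$.

*The quantity $\chi$ bounds the linearization error.* By (6) and Lemma 5, at all times
$$\rho_c(e^k)\,\|\vartheta\|^2_{K_{c,k}}\le\|\vartheta\|^2+\sum_t\mathcal E(X_t)\lesssim\sqrt T .$$
For any query, $\vartheta^\top Q_c\vartheta$ is $\lesssim1$, and it is also at most $\|\vartheta\|^2_{K_{c,k_c}}\operatorname{tr}K_{c,k_c}^{-1}Q_c$. The unknown weights $\rho_c$ therefore cancel, and
$$\mathcal E(X)\lesssim\sqrt T\sum_c\min\{1,\operatorname{tr}K_{c,k_c}^{-1}Q_c\}.$$
So $\mathrm{err}\le\chi$ for every query, once $C_2$ is large enough.

Use a subscript $t$ for the quantities attached to $X_t$. Fact (P5) gives $\sum_t\chi_t\lesssim d\sqrt T$. Since $\pi_t\,\mathrm{err}_t\le\varepsilon$, the sums over test rounds satisfy
$$\sum_t\pi_t\,\mathrm{err}_t^2\le\varepsilon\sum_t\mathrm{err}_t\lesssim d,\qquad\sum_t\frac1{\pi_t}\le T+\frac1\varepsilon\sum_t\chi_t\lesssim T .\tag{10}$$

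*The widths are valid.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\phi_t$ be predictable vectors, let $n_t\in[-1,1]$ be conditionally centered, and let $V=I+\sum\phi_t\phi_t^\top$. The theorem states that, with probability $1-e^{-L}$, at all times $\|\sum n_t\phi_t\|^2_{V^{-1}}\le\ln\det V+2L$.

Apply it in test rounds with $\phi_t=\sqrt{\pi_t}\,\Phi_t$ and $n_t=\sqrt{\pi_t}\,(\mathbf 1\{\tau>|X_t|\}-S(X_t))$. This gives
$$\|V^{-1}\beta-\theta\|_V\le\|\theta\|+\sqrt{\ln\det V+2L}+\Big(\sum_t\pi_t\,\mathrm{err}_t^2\Big)^{1/2}\lesssim\sqrt d .$$
By Lemmas 6 and 7, and (10),
$$\|\theta'\|^2_{V'}\le\|\theta'\|^2+8\sum_tU(X_t)^2+2\sum_t\pi_t\,\mathrm{err}_t^2\lesssim d^2 .$$
Lemma 6 and Cauchy–Schwarz now give $|\hat S-S|+U\le W$, once $C_3$ is large enough. The left side is always at most 2, so the truncation in $W$ is harmless.

*The widths are small.* By (P5), the number of test rounds with $\pi_t\|\Phi_t\|^2_{V^{-1}}>1$ or $\pi_t\|\Phi_t'\|^2_{V'^{-1}}>1$ is $\lesssim d$. Each contributes at most 2. Over the other test rounds, Cauchy–Schwarz, (P5) and (10) give
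$$\sum_t\|\Phi_t\|_{V^{-1}}\lesssim\sqrt{dT},\qquad\sum_t\|\Phi'_t\|_{V'^{-1}}\lesssim\sqrt T .$$
Together with $\sum_t\chi_t\lesssim d\sqrt T$, this proves the lemma. ∎

The last lemma bounds the regret of one round by the widths along the chosen path.

**Lemma 9.** *On the event of Lemma 8, the regret of every duel round and every test round is $\lesssim\sum_j\lambda_j\bar W(\mathbf n_j)$.*

*Proof.* Whenever $x\prec x'$ is declared, we have $u^\top x<u^\top x'$. In Step 1 this follows from Lemma 3. In Step 4 it follows from $S(X)>S(X')$. Hence every pool contains a best remaining item.

No two items of a pool are comparable under $\prec$. By Step 1 and Lemma 3, their scores differ by at most $2\alpha$ times their $M^{-1}$-distance. They also differ by at most $2D$. Consequently:

(∗) An item $x$ of a block scores at most $2Dg_x$ below any item of its topic that remained when the block was formed.

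We shall use two perturbation bounds, which follow from (P1) and the formula $-p_xS(X\mid z)$ for the derivative in the score of $x$.

- Raising every score in $X$ by at most $2Dg_x$ lowers $S(X)$ by at most $2De^{2D}U(X)$.
- Lowering at most one score per topic, by at most $2Dg_x$, raises $S(X)$ by at most $2De^{2Dm}U(X)$.

When Step 4 ends, two members of $\mathcal X(\mathbf n)$ that differ in one slot have failure probabilities within $4\bar W(\mathbf n)$. There are at most $m$ open slots, so
$$|S(X)-\hat S(X(\mathbf n))|\le(1+4m)\bar W(\mathbf n)\qquad\text{for all }X\in\mathcal X(\mathbf n).\tag{11}$$

*Optimism.* Let $X^\circ\in\mathcal X(\mathbf n)$ fill each open slot with a best remaining item. By (∗), each $x\in X^\circ$ scores at most $2Dg_x$ below any item of its topic outside $X^\circ$. The first perturbation bound gives $S^*(\mathbf n)\ge S(X^\circ)-2De^{2D}\bar W(\mathbf n)$. By (11), it follows that $\underline S(\mathbf n)\le S^*(\mathbf n)$.

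By Lemma 1 and the choice of the path, the regret of the round is therefore at most
$$\sum_j\lambda_j\big(S(J_{t,\le j})-\underline S(\mathbf n_j)\big).$$
In particular, it is zero if the path is empty.

*The sequence played.* In a duel round, $J_{t,\le j}\in\mathcal X(\mathbf n_j)$ for every $j$, and (11) finishes the proof.

In a test round, consider a transposition $x\leftrightarrow x'$ with $x\ne x'$. Both items lie in the pool of the block of $x$. Hence $x'$ appears after $x$ in the base sequence, if it appears at all. A prefix set changes only if it contains $x$ but not $x'$. In that case, either $x$ occupies an open slot of the prefix, which $x'$ may also fill, or $x$ belongs to a complete pair and $u^\top x'\ge u^\top x-2Dg_x$.

Each prefix set thus arises from a member of $\mathcal X(\mathbf n_j)$ by replacing at most one item $x$ per topic, with a loss in score of at most $2Dg_x$. The second perturbation bound and (11) give $S(J_{t,\le j})-\underline S(\mathbf n_j)\lesssim\bar W(\mathbf n_j)$. ∎

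**Proof of Theorem 1.** By a Chernoff bound, with probability $1-e^{-L}$ there are at most $2\varepsilon T+L\lesssim d\sqrt T$ probes. Each has regret at most 2.

Let $Z_t=W(X_t)$ in test rounds, and $Z_t=0$ otherwise. Given everything before Step 6, the mean of $Z_t$ is at least $\frac18\sum_j\lambda_j\bar W(\mathbf n_j)$. By Lemma 9, (P4) and Lemma 8, the rounds that are not probes have total regret
$$\lesssim\sum_tZ_t+L\lesssim d\sqrt T .$$
Including the initial coupling, the failure probability is at most $\delta/2+7e^{-L}\le\delta$.

For the running time, each return from Step 4 to Step 2 adds a new comparison. So there are at most $|A_t|^2$ returns. Each pass handles at most $(b+1)^m$ families, each with at most $|A_t|^m$ sets. A query costs $\mathrm{poly}(b,d,\Gamma^m)$ operations. For each length $s\le b_t$, Step 5 is a shortest path problem in an acyclic graph with at most $(b+1)^m$ nodes. ∎

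**Proof of Theorem 2.** Offer one item per topic, with $u=0$, $r_j=1$ and $\ell_j=0$. Let $G_0$ be uniform on $\{-1,1\}^m$. Every law on this set satisfies (3) with $\kappa=4$. Let $n=\binom mb$ and $\epsilon^2=2^bn/(16T)$. Take $T$ so large that $\epsilon\le\tanh(1/2)^b$.

For each set $X$ of $b$ topics, let $G_X$ have density
$$1-\epsilon\,\tanh(1/2)^{-b}\prod_{c\in X}(-z_c)$$
with respect to $G_0$. We have $1-\sigma(z_c)=(1-z_c\tanh(1/2))/2$. So, under $G_X$, a set $X'$ of at most $b$ items fails with probability $2^{-|X'|}$, except that $X$ itself fails with probability $2^{-b}(1-\epsilon)$.

The feedback under $G_0$ and $G_X$ differs only when the set played is $X$. Its Kullback–Leibler divergence is then $-2^{-b}\ln(1-\epsilon^2)\le2^{1-b}\epsilon^2$. Some $X$ is played at most $T/n$ times in expectation under $G_0$. For this $X$, the divergence between the two histories is at most $1/8$, so their total variation distance is at most $1/4$.

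Under $G_X$, the set $X$ is therefore played at most $3T/4$ times in expectation. Every other round has regret at least $2^{-b}\epsilon$. Hence
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{2^{-b}\epsilon T}4=\frac{\sqrt{2^{-b}nT}}{16},$$
and $n\ge2^m/(m+1)$ completes the proof. ∎

## B Further Related Work

Lemma 2(a) is the conditional likelihood argument of Rasch (1960) and Chamberlain (1980), which survives cascade feedback once the order is randomized. Lemma 2(b) is a variant of the two-coin Bernoulli factory (Gonçalves et al., 2017). Lemma 3 is the usual analysis of the online Newton step (Hazan et al., 2007), which Santara et al. also use.

Rule (4) is a form of defensive forecasting (Vovk et al., 2005). The idea that calibration combined with linear tests can learn a model with an unknown link comes from Kalai and Sastry (2009) and Gopalan et al. (2023). Linearizing around a $T^{-1/4}$-accurate pilot is the classical one-step method of asymptotic statistics. The bounds on $\chi$ and on the slack turn a small cumulative error into a pointwise guarantee, as in Abbasi-Yadkori et al. (2012). Down-weighting unreliable observations follows He et al. (2022).

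Dueling the most uncertain pair of plausible winners is due to Saha (2021), and ranking from certified comparisons appears in Lattimore et al. (2018). The construction behind Theorem 2 is in the spirit of Han et al. (2021).

Hidden variables enter other bandit models in different ways. Krishnamurthy et al. (2018) allow a confounder that is added to the rewards of all actions, so that it cancels from the regret. Chen et al. (2020) study a hidden attention span that is independent of item attractiveness, and measure regret against an approximation algorithm. Our hidden effects act inside the link, and they change both the optimal mix of topics and the optimal time to give up.
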